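\documentclass{article}
\usepackage[margin=1.25in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\ts}{\theta^\star}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\mon}{\mathrm{mon}}
\newcommand{\He}{\mathrm{He}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Ln}[1]{\| #1\|_{L^2}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\title{Learning When Almost All Labels Are Bad\\ via Iterative Trimmed Retraining}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

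\begin{abstract}
We consider regression with Gaussian features in $d$ dimensions when only a fraction $\alpha\ge 1/\poly(d)$ of the labels is clean. Both the choice of the bad samples and their labels may depend arbitrarily on the features. Known algorithms for a clean minority among arbitrary outliers take time $d^{\poly(1/\alpha)}$, and statistical query lower bounds indicate that the exponent must grow with $1/\alpha$. We show that this barrier disappears if the corruption is fixed before a random perturbation of norm about $d^{-0.49}$ is added to the ground truth. For generalized linear models with zero or inverse-polynomial noise, a polynomial-time algorithm then returns at most $2/\alpha$ models. One of them is the fit of an oracle that knows which samples are clean. The algorithm repeats least squares and trimming while slowly raising the frequency of a transformed label. The same method list-decodes (a) linear experts under an arbitrary gate, (b) a halfspace from almost entirely bad labels, and (c) the hidden directions of a two-layer ReLU network from almost entirely bad labels.
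\end{abstract}

\section{Introduction}

Training labels can be bad because someone attacks the model, or because the data was collected carelessly. In the second case the bad labels may come from another task, a broken annotator or an outdated model. They can be highly structured and can far outnumber the clean labels, but they were not designed with exact knowledge of the model being learned.

Shen and Sanghavi \cite{SS19} asked for one method that handles bad data without being told its form. They proposed Iterative Trimmed Loss Minimization (ITLM), which repeatedly refits a model to its low-loss samples, and analyzed it for generalized linear models with corrupted outputs. For arbitrary or random outputs, their guarantee needs the clean fraction to exceed a constant threshold. For outputs from other linear models, it needs a starting point near the truth. This leaves a basic question: \emph{can a model be found efficiently when it explains a tiny part of the data and the rest has no known form?}

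Against an attacker the answer appears to be no, since bad labels can cancel the low-degree statistics of the clean ones. We show that the answer is yes for bad labels that are \textbf{unrelated} to the ground truth $\ts$ in a weak sense. The adversary may use any rule to choose the bad samples and label them, and may know $\ts$ to within distance about $d^{-0.49}$. Only a final random perturbation is hidden from it.

Our \textbf{key observation} is that in this situation some polynomial of constant degree, used as a signed sample weight, erases the bad labels and preserves the clean ones. This \emph{filter} depends on the hidden perturbation, so the learner cannot compute it. However, least squares is linear in its targets. By training one model per monomial, we implicitly train a model for every possible filter.

One round of training leaves the useful model hidden in a large linear space. To expose it we \textbf{iterate}. The transformed clean label $e^{\ii t\ip{\ts}{x}}$ changes by an approximately quadratic factor when $t$ increases slightly. So the predictions of one round, multiplied by monomials, are good features for the next. After polynomially many rounds we hold functions that we can evaluate anywhere and that correlate with a high-frequency wave along $\ts$. A Fourier search then finds $\ts$, and a final round of loss trimming selects exactly the clean samples.

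\textbf{Our contributions} are as follows.\\
\textbf{(a)} In \textbf{Section \ref{sec:setup}} we define unrelated corruption and show that the filter exists.\\
\textbf{(b)} In \textbf{Sections \ref{sec:alg} and \ref{sec:glm}} we give a polynomial-time algorithm that matches the clean-data oracle in generalized linear models, for any inverse-polynomial clean fraction and with no initialization (Theorem \ref{thm:main}). To our knowledge, no earlier polynomial-time algorithm tolerates a vanishing clean fraction when the bad labels are an arbitrary function of the features.\\
\textbf{(c)} In \textbf{Section \ref{sec:class}} we extend the method to classification and to hidden ReLU units.

\paragraph{Notations}
We fix an integer $c\ge1$ and a number $\gamma\in(0,1/2]$, and take $d$ large in terms of them. Constants in $O(\cdot)$, $\Omega(\cdot)$ and exponents in $\poly(d)$ may depend on $c$ and $\gamma$. We write \emph{w.h.p.} for probability $1-O(d^{-c})$. The form $\ip{u}{v}=\sum_k u_kv_k$ is bilinear, also over $\C$. The norm $\|\cdot\|$ is Euclidean for vectors and Frobenius for matrices and tensors, and $\Ln{X}=(\E\|X\|^2)^{1/2}$. The vector $\mon_k(\xi)$ lists the monomials in $\xi$ of degree at most $k$. Expectation over $\xi\sim\cN(0,I_d)$ alone is $\E_\xi$. Running times count real arithmetic operations, Gaussian draws, and evaluations of elementary functions and of the inverse link.

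\section{Related Work}

\paragraph{Robust regression}
Least trimmed squares is due to Rousseeuw \cite{Rou84}, and iterative versions are analyzed in \cite{BJK15,SS19}. With Gaussian features, $\ell_1$ regression tolerates adversarial labels up to a fraction of about $0.239$ \cite{DMT07,KP19}. A vanishing clean fraction can be handled when the corruption is additive and independent of the features \cite{SBRJ19,dNS21}. Diakonikolas et al.\ \cite{DGKPX26} study a minority of bad labels that depend arbitrarily on clean Gaussian features. They find the minimax rate and give evidence that efficient algorithms cannot attain it.

\paragraph{List-decodable regression}
The closest results are those of \cite{KKK19,RY20}. They output a short list from a clean fraction $\alpha$ in time $(d/\alpha)^{O(1/\alpha^8)}$, and they also allow corrupted features. Statistical query (SQ) algorithms for that problem need complexity $d^{\Omega(1/\sqrt\alpha)}$, up to a polynomial factor in the noise level \cite{DKPPS21}. The bound can be avoided when samples arrive in batches that are wholly clean or wholly bad \cite{DJKS23}. We use single samples.

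\paragraph{Mixed linear regression}
In this problem every sample follows one of $k$ linear models, chosen independently of the features. The dependence on $k$ has gone from exponential \cite{LL18} to subexponential \cite{CLS20} and quasi-polynomial \cite{DK20}, and a recent preprint gives polynomial time \cite{MLR26}. Parametric gates are treated in \cite{MOKV19}. Fourier transforms of the labels are used in \cite{CLS20}. Our loop, which multiplies a small feature space by the input and compresses it again, follows an idea from implicit moment estimation \cite{LL22,DK24} and from layerwise training of polynomial networks \cite{LSS13}. In \cite{LL22,DK24} compression is possible because the moment tensors have low rank. Our bad data has no such structure, and the filter takes its place.

\paragraph{Smoothed analysis and Fourier search}
Our model is a smoothed analysis in the sense of \cite{ST04}. Earlier work perturbs the input distribution \cite{KST09}, the outliers \cite{BCPV19}, or all weights of a network with clean labels \cite{ATV21}. We perturb only the clean model. Splitting a perturbation into independent parts is a decoupling device, as in \cite{BCPV19}. Finding heavy Fourier coefficients from queries goes back to \cite{GL89,KM93}. Revealing a point along a Brownian path is borrowed from stochastic localization \cite{Eld13}.

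\section{Setup and the Filter}\label{sec:setup}

Let $\omega:\R\to\R$ be a known differentiable link with $\omega'\ge1$. Any other positive lower bound reduces to this one by rescaling the labels.

\begin{definition}[\textbf{unrelated corruption}]\label{def:model}
An adversary chooses a vector $\bar\theta$ with $\|\bar\theta\|\le1$, a measurable gate $q:\R^d\to[0,1]$ and a conditional distribution $\nu(\cdot\mid x)$ on $\R$. Afterwards the ground truth is drawn as
\[
\ts=\bar\theta+\frac{\rho}{\sqrt d}\,g,\qquad g\sim\cN(0,I_d),\qquad\text{where } d^{-1/2+\gamma}\le\rho\le1 .
\]
Given $\ts$, the samples are i.i.d., with $x\sim\cN(0,I_d)$ and
\begin{align*}
y&=\omega(\ip{\ts}{x})+e &&\text{with probability } q(x) &&\text{(clean samples)},\\
y&\sim\nu(\cdot\mid x) &&\text{otherwise} &&\text{(bad samples)}.
\end{align*}
The noise $e$ may depend on $x$ and satisfies $\E[e^2\mid\ts]\le\sigma^2$. The clean fraction is $\alpha^\star=\E q(x)$. The learner does not know $\bar\theta$, $q$, $\nu$ or $\rho$.
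\end{definition}

The random outputs and mixture outputs of \cite{SS19} are special choices of $\nu$. So is any feature-dependent labeling rule designed to attack $\bar\theta$. A list is unavoidable, because the bad data can contain $\lfloor1/\alpha^\star\rfloor-1$ further models drawn in the same way as $\ts$.

Put $\kappa=d^{-\gamma/4}$. The following lemma is the key observation.

\begin{lemma}[\textbf{filter}]\label{lem:filter}
For every constant $A$ there are a constant $M$, an event $\cG$ holding w.h.p., and a random polynomial $p(\xi)=\ip{w}{\mon_M(\xi)}$, defined jointly with $\ts$, with the following properties. On $\cG$ we have $\|\ts\|\le3$ and $\|w\|\le\poly(d)$. For every fixed measurable $b:\R^d\to\C$ with $|b|\le1$,
\begin{align}
\E\Big[\mathbf 1_{\cG}\,\big|\E_\xi[\,b(\xi)\,p(\xi)]\big|^2\Big]&\le d^{-A},\label{eq:kill}\\
\E\Big[\mathbf 1_{\cG}\,\big|\E_\xi[\,b(\xi)e^{\ii\kappa\ip{\ts}{\xi}}p(\xi)]-\E_\xi b(\xi)\big|^2\Big]&\le d^{-A}.\label{eq:keep}
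\end{align}
\end{lemma}

We will use \eqref{eq:kill} on the bad labels and \eqref{eq:keep} on the gate. Some independence between $\nu$ and $\ts$ is needed even though the features are clean, as a standard moment-matching construction shows.

\begin{lemma}[\textbf{related corruption}]\label{lem:hard}
For every $k\ge1$ there are $\alpha_k>0$ and a conditional density $\nu_k$ with the following property. Let $z\sim\cN(0,1)$. Let $y=z$ with probability $\alpha_k$, and $y\sim\nu_k(\cdot\mid z)$ otherwise. Then $\E[\He_j(z)\mid y]=0$ for the Hermite polynomials of degrees $1\le j\le k$.
\end{lemma}

Take $z=\ip{\ts}{x}$ for an unknown unit vector $\ts$. Under the conclusion of Lemma \ref{lem:hard}, any algorithm that makes polynomially many queries to the SQ oracle $\mathrm{VSTAT}(n)$ needs $n=\Omega(d^{(k+1)/2})$ to achieve constant correlation with $\ts$ \cite[Theorem 3.2]{DPLB24}. So if bad labels may depend on the clean label, no fixed exponent suffices for SQ algorithms, even for constant clean fractions.

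\section{Iterative Trimmed Retraining}\label{sec:alg}

The core routine is generic. Round $j$ has an input vector $u_j$ and a target vector $Z_j$. It produces a predictor $\Phi_j$, which is an explicit function of $(u_1,\dots,u_j)$.

\begin{algorithm}[H]
\caption{Iterative Trimmed Retraining (ITR)}\label{alg:itr}
\begin{algorithmic}[1]
\STATE \textbf{Input:} rounds $J$, batch size $n$, ridge parameter $\lambda$, radius $R$
\STATE $\Phi_0\equiv1$
\FOR{$j=1,\dots,J$}
\STATE Draw $n$ fresh copies of $(u_1,\dots,u_j,Z_j)$ and form the features $X_j=\Phi_{j-1}\otimes u_j$
\STATE \textbf{Retrain:} $\hat\Gamma_j\leftarrow\arg\min_\Gamma\ \frac1n\sum_{i=1}^n\|Z_j^{(i)}-\Gamma X_j^{(i)}\|^2+\lambda\|\Gamma\|^2$
\STATE \textbf{Trim:} $\Phi_j\leftarrow\hat\Gamma_jX_j\cdot\mathbf 1\{\|\hat\Gamma_jX_j\|\le R\}$
\ENDFOR
\STATE \textbf{Return:} $\Phi_1,\dots,\Phi_J$
\end{algorithmic}
\end{algorithm}

For regression we use the frequencies $t_j=\kappa+j\tau$, for a small step $\tau$, and set $s_j=\kappa/t_j$. For each sample $(x,y)$, draw a standard Brownian motion $B(\cdot)$ in $\R^d$ conditioned on $B(1)=x$, and put
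\[
B_j=B(1-s_j^2),\qquad \xi_j=(x-B_j)/s_j,\qquad v_j=t_jB_j-t_{j-1}B_{j-1}.
\]
Thus $B_j$ is a blurred view of $x$ that sharpens with $j$, and $B_0=0$. The unseen part $\xi_j$ is standard Gaussian and independent of $B_0,\dots,B_j$. Moreover
\begin{equation}\label{eq:split}
t_jx=t_jB_j+\kappa\xi_j .
\end{equation}
The unseen part always enters at frequency $\kappa$, so one filter serves every round. Let $\bar v_j=v_j\mathbf 1\{\|v_j\|\le4\sqrt{d\tau}\}$ and
\begin{equation}\label{eq:uz}
u_j=\mon_2(\bar v_j),\qquad Z_j=e^{\ii t_jy}\,\mon_M(\xi_j).
\end{equation}
The full procedure is Algorithm \ref{alg:full}. Its parameters, including a set of evenly spaced rounds called \emph{checkpoints}, are listed in Appendix \ref{app:param}.

\begin{algorithm}[H]
\caption{List decoding with ITR}\label{alg:full}
\begin{algorithmic}[1]
\STATE \textbf{Input:} samples, and a lower bound $\alpha$ on the clean fraction
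\STATE Replace every label $y$ by $\omega^{-1}(y)$, and run ITR on \eqref{eq:uz}
\STATE For all checkpoints $j<j'$ and all coordinates $a,b$, apply Lemma \ref{lem:fourier} to
\[
f(v)=R^{-2}\,\E\big[\Phi_{j',a}\overline{\Phi_{j,b}}\ \big|\ t_{j'}B_{j'}-t_jB_j=v\big],
\]
and pool the resulting candidates
\STATE Draw a last batch of $n_0$ samples, and write $S(\theta,r)=\{i:|y_i-\ip{\theta}{x_i}|\le r\}$
\STATE Scan the candidates. Retain $\theta$ if $S(\theta,r_1)$ has at least $\alpha n_0/2$ elements outside the sets $S(\theta',r_1)$ of the candidates $\theta'$ already retained
\STATE \textbf{Return:} the least squares fit on $S(\theta,r_0/2)$ for each retained $\theta$
\end{algorithmic}
\end{algorithm}

Step 3 uses no data. Each $\Phi_j$ is a known function of the Gaussian path, and we can simulate that path under the stated conditioning.

\section{Guarantees for Generalized Linear Models}\label{sec:glm}

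We begin with the per-round behavior of ITR. Suppose a sequence of signals evolves by nearly non-expanding multiplications. Suppose also that some linear combination of the targets is nearly unbiased for each signal. Then the same combination of the predictors tracks the signals.

\begin{lemma}[\textbf{tracking}]\label{lem:track}
Let $0<\eta\le1/(7J)$ and $K\ge1/\eta$. Assume that $u_j$ and $Z_j$ have dimension at most $K$, that $\|u_j\|\le K$, and that $\Ln{Z_j}\le K$. Let $\cF_j$ be a $\sigma$-field for which $u_1,\dots,u_j$ are measurable. Let $H_0,\dots,H_J$ be random vectors with $\|H_j\|\le1$. Let $W_j$ and $P_{j,k}$ be deterministic matrices with $\|W_j\|\le K$ and $\sum_k\|P_{j,k}\|^2\le K^2$, and put $P_j=\sum_ku_{j,k}P_{j,k}$. Assume for $1\le j\le J$ that
\begin{enumerate}
\item[(i)] $\|P_j\|_{\mathrm{op}}\le1+\eta$ almost surely, and $\Ln{H_j-P_jH_{j-1}}\le\eta$;
\item[(ii)] $\Ln{\E[W_jZ_j-H_j\mid\cF_j]}\le\eta$.
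\end{enumerate}
Run ITR with $\lambda=\eta^2/K^4$, $R=2K/\eta$ and $n$ a sufficiently large fixed power of $K$. Then with probability at least $1-1/K$, for all $1\le j\le J$,
\[
\Ln{H_j-W_j\Phi_j}\le\Ln{H_0-\E H_0}+7j\eta .
\]
\end{lemma}

\begin{lemma}[\textbf{Fourier search}]\label{lem:fourier}
Let $V\sim\cN(0,\varsigma^2I_d)$ with $\sqrt d\le\varsigma\le\poly(d)$, and let $1/\poly(d)\le\beta\le1$. Suppose that at any $v$ we can draw independent unbiased estimates of $f(v)$ of modulus at most $1$. Then in $\poly(d)$ time and draws we can compute a list with the following property. For each fixed $\theta$ with $\|\theta\|\le3$ and $|\E f(V)e^{-\ii\ip{\theta}{V}}|\ge\beta$, w.h.p.\ the list contains a point within $2d^3/\varsigma$ of $\theta$.
\end{lemma}

\paragraph{Remarks}
\textbf{(1)} ITR never uses $W_j$, $P_j$ or $H_j$, so they may depend on $\ts$.\\
\textbf{(2)} A more accurate filter has higher degree and therefore increases $K$. It is essential that the error in Lemma \ref{lem:track} does not involve $K$, and that the error in Lemma \ref{lem:fourier} does not involve $\beta$.\\
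\textbf{(3)} We will take $H_j=q(x)e^{\ii t_j\ip{\ts}{B_j}}$. An arbitrary gate cannot be learned, so $H_j$ cannot be approximated well. The lemma only preserves the small initial advantage of the constant predictor $\alpha^\star$ over the zero predictor. Multiplying the predictors of two rounds in Step 3 then removes the unknown gate.

\begin{theorem}[\textbf{unrelated corruptions}]\label{thm:main}
There is a constant $C=C(c,\gamma)$ such that the following holds in the setting of Definition \ref{def:model}, whenever $d\ge C$, $d^{-c}\le\alpha\le\alpha^\star$ and $\sigma\le d^{-C}$. Algorithm \ref{alg:full} uses at most $d^C$ samples and time, and returns at most $2/\alpha$ vectors. W.h.p.\ over $g$, the samples and the algorithm, one of these vectors is the least squares fit of $\omega^{-1}(y)$ on exactly the clean samples among the last $n_0=d^{2c+2}$. If $\sigma=0$, it equals $\ts$.
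\end{theorem}

\paragraph{Remark}
The choice $c=1$ gives a single exponent for all constant clean fractions, which Lemma \ref{lem:hard} rules out for SQ algorithms under related corruption. The bad samples also leave no bias in the estimate, since none of them is selected.

\medskip
The theorem applies to each component of a mixture separately.

\begin{corollary}[\textbf{mixed regression with any gate}]\label{cor:moe}
Let $q_1(x),\dots,q_k(x)$ be arbitrary nonnegative measurable functions summing to $1$. After they are fixed, draw $\ts_1,\dots,\ts_k$ as in Definition \ref{def:model} with independent perturbations. Let $y=\omega(\ip{\ts_l}{x})$ with probability $q_l(x)$. For $\alpha\ge d^{-c}$, one can compute in $\poly(d)$ time a list of at most $2/\alpha$ vectors that w.h.p.\ contains every $\ts_l$ with $\E q_l(x)\ge\alpha$. The running time does not depend on $k$.
\end{corollary}

\section{Guarantees for Classifiers and Hidden Units}\label{sec:class}

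Binary labels cannot be turned into a wave in $\ip{\ts}{x}$. Instead we let ITR track a wavelet that contracts onto the decision boundary.

\begin{theorem}[\textbf{one unit plus an arbitrary function}]\label{thm:unit}
Let $\mathrm{act}$ be $\mathrm{sign}$ or $\mathrm{ReLU}$. Fix a number $a$ with $|a|\ge d^{-c}$ and a function $b$ with $\E b(x)^2\le d^c$, and then draw $\ts$ as in Definition \ref{def:model}. Suppose the samples are i.i.d.\ with $x\sim\cN(0,I_d)$ and
\[
\E[y\mid x]=a\cdot\mathrm{act}(\ip{\ts}{x})+b(x),
\]
and that $\E[y^4\mid\ts]\le d^c$ w.h.p. Then a $\poly(d)$-time algorithm outputs a list that w.h.p.\ contains a vector within $d^{-c}$ of $\ts/\|\ts\|$.
\end{theorem}

\paragraph{Remarks}
\textbf{(1)} Let a binary label be $\mathrm{sign}\ip{\ts}{x}$ with probability $\alpha^\star$, and otherwise follow any unrelated rule. Then the theorem applies with $a=\alpha^\star$. For related corruption and $\alpha^\star\le1/2$ nothing can be learned, because the adversary can make every label a fair coin.\\
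\textbf{(2)} Let the label be $\sum_la_l\,\mathrm{ReLU}(\ip{\ts_l}{x})$ with probability $\alpha^\star$, and otherwise follow any unrelated rule with polynomially bounded fourth moment. Assume polynomial width and weights, and independent perturbations. For each unit, the other units can be absorbed into $b$. The list then contains the direction of every unit with $\alpha^\star|a_l|\ge1/\poly(d)$.\\
\textbf{(3)} Here the list has polynomial size, and the probability of being clean does not depend on $x$.

\section{Discussion}

With Gaussian features, neither the amount of bad data nor its complexity prevents polynomial-time learning. Hard instances require bad data that is tuned to the ground truth with high precision. Retraining and trimming remain the main tools outside that case, provided that we retrain a whole linear space of models and postpone the selection of samples.

The results have clear limits. The exponents are very large, so this is a statement about complexity and we report no experiments. Theorem \ref{thm:main} needs inverse-polynomial noise and clean Gaussian features. The filter needs $\rho\gg d^{-1/2}$, the scale at which $\ip{g}{\ts}$ exceeds the inner product of $g$ with a fixed unit vector. We do not know whether every inverse-polynomial $\rho$ suffices, or whether unrelated bad features can be tolerated as well.

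\appendix

\section{Properties of the Corruption Model}\label{app:model}

We first record two tools. We also use throughout that $\Pr[\|\xi\|>2\sqrt d]\le e^{-d/2}$ for $\xi\sim\cN(0,I_d)$.

\paragraph{Decoupling}
For a constant $L$, write $g=(g_1+\dots+g_L)/\sqrt L$ with independent $g_l\sim\cN(0,I_d)$. Then
\[
\Lambda_l:=\ip{g_l}{\ts}=\ip{g_l}{\bar\theta}+\frac{\rho}{\sqrt{dL}}\Big(\|g_l\|^2+\sum_{l'\ne l}\ip{g_l}{g_{l'}}\Big).
\]
W.h.p.\ the first term has size at most $\log d$ and the bracket is at least $d/2$. Since $\rho\sqrt d\ge d^\gamma$, the event
\begin{equation}\label{eq:G}
\cG=\big\{\|\ts\|\le3,\ \ \|g_l\|\le2\sqrt d\ \text{ and }\ \Lambda_l\ge d^{3\gamma/4}\ \text{ for all } l\big\}
\end{equation}
holds w.h.p.

\paragraph{Hermite coefficients}
For $u\in L^2(\cN(0,I_d))$ define the entire function
\[
\tilde u(z)=\E_\xi\big[u(\xi)e^{\ip{z}{\xi}-\ip zz/2}\big],\qquad z\in\C^d .
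\]
For real $z$ it equals $\E_\xi u(\xi+z)$. Its derivatives are $\nabla^k\tilde u(0)=\E_\xi[u(\xi)\He_k(\xi)]$, where $\He_k$ is the Hermite tensor. For a symmetric tensor $Y$ we have $\E_\xi|\ip{Y}{\He_k(\xi)}|^2=k!\|Y\|^2$, so
\begin{equation}\label{eq:bessel}
\|\nabla^k\tilde u(0)\|^2\le k!\,\E_\xi|u(\xi)|^2 .
\end{equation}
For $S\subseteq\{1,\dots,L\}$ let $\partial_S=\prod_{l\in S}\ip{g_l}{\nabla}$. The $g_l$ are independent and isotropic. Hence, if $u$ does not depend on them,
\begin{equation}\label{eq:iso}
\E\|\nabla^k\partial_S\tilde u(0)\|^2=\|\nabla^{k+|S|}\tilde u(0)\|^2\le(k+|S|)!\,\E_\xi|u(\xi)|^2 .
\end{equation}

\begin{proof}[Proof of Lemma \ref{lem:filter}]
\textbf{Step I: an ideal filter.}
Fix an integer $m>A/\gamma$, put $L=2m-1$, and use the event \eqref{eq:G}. Let
\[
Q(a_1,\dots,a_L)=\sum_{|S|\ge m}\ \prod_{l\in S}a_l\prod_{l\notin S}(1-a_l)
\]
be the multilinear majority polynomial. All its monomials have degree at least $m$. Since $L$ is odd, $Q(a)+Q(\mathbf 1-a)=1$, and so $Q(\mathbf 1+a)=1-Q(-a)$.

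Work on $\cG$. Put $\vartheta=\ii\kappa\ts$ and $D_l=\ip{g_l}{\nabla}/(\ii\kappa\Lambda_l)$, and define
\[
\mathcal Lu=e^{\ip\vartheta\vartheta/2}\,\big[Q(D_1,\dots,D_L)\tilde u\big](-\vartheta).
\]
The prefactor equals $e^{-\kappa^2\|\ts\|^2/2}\le1$. For $|S|\ge m$ let
\[
R_S=\sum_{k\ge0}\frac{3^k}{k!}\|\nabla^k\partial_S\tilde b(0)\| .
\]
By Taylor expansion, $|\partial_S\tilde b(z)|\le R_S$ whenever $\|z\|\le3$. By \eqref{eq:iso} and Minkowski's inequality,
\[
\Ln{R_S}\le\sum_{k\ge0}3^k\sqrt{(k+L)!}\,/\,k!=O(1).
\]
On $\cG$ we have $\kappa\Lambda_l\ge d^{\gamma/2}$ and $\|\vartheta\|\le3$. Therefore
\begin{equation}\label{eq:small}
|\mathcal Lb|+\big|[Q(-D)\tilde b](0)\big|\le O(d^{-\gamma m/2})\sum_{|S|\ge m}R_S .
\end{equation}

Now let $u(\xi)=b(\xi)e^{\ip\vartheta\xi}$. The definition of $\tilde u$ gives
\[
e^{\ip\vartheta\vartheta/2}\,\tilde u(z-\vartheta)=e^{\ip\vartheta z}\,\tilde b(z).
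\]
For any entire $f$ we have $D_l(e^{\ip\vartheta z}f)=e^{\ip\vartheta z}(1+D_l)f$. It follows that
\begin{equation}\label{eq:mod}
\mathcal Lu=[Q(\mathbf 1+D)\tilde b](0)=\E_\xi b(\xi)-[Q(-D)\tilde b](0).
\end{equation}
By \eqref{eq:small} and \eqref{eq:mod}, both $\mathbf 1_\cG\mathcal Lb$ and $\mathbf 1_\cG(\mathcal Lu-\E_\xi b)$ have second moment $O(d^{-\gamma m})=o(d^{-A})$.

\textbf{Step II: truncation.}
In the definition of $\mathcal L$, replace $Q(D)\tilde u$ by its Taylor polynomial of degree $M-L$ at $0$. The result is a linear combination of derivatives of $\tilde u$ at $0$ of order at most $M$. It therefore equals $\E_\xi[u\,p]$ for a polynomial $p$ of degree at most $M$ that does not depend on $u$. Each $D_l$ differentiates along a vector of norm at most $2\sqrt d$, so the coefficients of $p$ are at most $\poly(d)$. For every $|u|\le1$, \eqref{eq:bessel} gives
\[
|\mathcal Lu-\E_\xi[u\,p]|\le O(d^{L/2})\sum_{k>M-L}\frac{(3\kappa)^k}{k!}\sqrt{(k+L)!}=O(d^{L/2}\kappa^{M-L}).
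\]
This bound is deterministic on $\cG$, so it applies to both $b$ and $be^{\ip{\vartheta}{\cdot}}$. It is $o(d^{-A/2})$ for a large enough constant $M$. Setting $p=0$ outside $\cG$ completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:hard}]
Let $\varphi$ be the standard normal density. The polynomials $\He_0,\dots,\He_k$ are linearly independent on $[-1,1]$. So there are functions $b_1,\dots,b_k$, bounded by some number $B$, with $\E[b_l(z)\He_j(z)]=\mathbf 1\{j=l\}$ for $0\le j\le k$. Put $N=B\sum_{l=1}^k\E|\He_l(z)|$ and $\alpha_k=1/(1+N)$, and let
\[
\nu_k(y\mid z)=\frac{\varphi(y)}{N}\sum_{l=1}^k\big(B|\He_l(y)|-\He_l(y)\,b_l(z)\big).
\]
This is nonnegative, and it integrates to $1$ because $\E\He_l(z)=0$. For bounded $\psi$ and $1\le j\le k$,
\[
\E[\psi(y)\He_j(z)]=\Big(\alpha_k-\frac{1-\alpha_k}{N}\Big)\int\psi\,\He_j\,\varphi=0. \qedhere
\]
\end{proof}

\section{Parameters of the Algorithm}\label{app:param}

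The parameters of Algorithm \ref{alg:full} depend only on $d$, $c$ and $\gamma$. They are chosen in the following order.
\begin{enumerate}
\item[(a)] Final trimming: $n_0=d^{2c+2}$, $r_0=d^{-3c-3}$, $\epsilon=d^{-5c-5}$ and $r_1=3\sqrt d\,\epsilon$.
\item[(b)] Frequencies: $\Delta=4d^3/\epsilon$, $N=128d^{4c}$, $T=N\Delta$, $\tau=T^{-8}$, $J=T^9$ and $\eta=T^{-10}$. The checkpoints are the $N$ rounds $\Delta/\tau,\,2\Delta/\tau,\dots,N\Delta/\tau=J$.
\item[(c)] Filter: $A$ is a constant with $16Jd^{-A}\le\eta^2d^{-c}$, and $M$ is given by Lemma \ref{lem:filter}.
\item[(d)] Retraining: $K=\poly(d)$ is at least $1/\eta$. It also bounds the dimensions of $u_j$ and $Z_j$, the norm $\Ln{\mon_M(\xi)}$, and the norm $\|w\|$ on $\cG$. Then $\lambda$, $R$ and $n$ are as in Lemma \ref{lem:track}.
\item[(e)] Fourier search: $\beta=d^{-4c}/(32K^3R^2)$.
\end{enumerate}
Finally, $C$ is taken so large that $\sigma\le d^{-C}$ implies both $(T+1)K^2\sigma\le\eta/2$ and $n_0\sigma^2\le\epsilon^2d^{-c}$.

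\section{Proofs for the ITR Algorithm}

\begin{proof}[Proof of Lemma \ref{lem:track}]
Put $W_0=\E H_0$ and $e_j=\Ln{H_j-W_j\Phi_j}$, so that $e_0\le1$. Condition on the batches before round $j$. Then $X_j$ is $\cF_j$-measurable and $\|X_j\|\le RK$.

Let $\Sigma=\E X_jX_j^*$, and let $\Pi Y=\E[YX_j^*](\Sigma+\lambda I)^{-1}X_j$ be population ridge regression. The map $\Pi$ is a linear contraction on $L^2$ that acts coordinatewise, and $\Pi Y=\Pi\,\E[Y\mid\cF_j]$. By its minimizing property, every matrix $\Gamma$ satisfies
\[
\Ln{Y-\Pi Y}\le\Ln{Y-\Gamma X_j}+\sqrt\lambda\,\|\Gamma\| .
\]
We can write $P_jW_{j-1}\Phi_{j-1}=\Gamma X_j$, where $\Gamma$ has blocks $P_{j,k}W_{j-1}$ and $\|\Gamma\|\le K^2$. So (i) gives
\[
\Ln{H_j-\Pi H_j}\le\Ln{H_j-P_jW_{j-1}\Phi_{j-1}}+\eta\le(1+\eta)e_{j-1}+2\eta .
\]
By linearity and (ii), $\Ln{\Pi H_j-W_j\Pi Z_j}\le\eta$.

Next we bound the sampling error. Let $U=\E Z_jX_j^*$, and let $\hat U$ and $\hat\Sigma$ be the empirical versions of $U$ and $\Sigma$. Then $\hat\Gamma_j=\hat U(\hat\Sigma+\lambda I)^{-1}$, and
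\[
\|\hat\Gamma_j-U(\Sigma+\lambda I)^{-1}\|\le\|\hat U-U\|/\lambda+\|U\|\,\|\hat\Sigma-\Sigma\|/\lambda^2 .
\]
Here $\|U\|\le RK^2$, $\E\|\hat U-U\|^2\le R^2K^4/n$ and $\E\|\hat\Sigma-\Sigma\|^2\le R^4K^4/n$. By Chebyshev's inequality, $n=K^{O(1)}$ ensures that with probability $1-K^{-2}$ we have $\|\hat\Gamma_jX_j-\Pi Z_j\|\le\eta/K$ pointwise. In that case
\[
\Ln{H_j-W_j\hat\Gamma_jX_j}\le(1+\eta)e_{j-1}+4\eta,\qquad\Ln{\hat\Gamma_jX_j}\le2K .
\]
The trimming event has probability at most $(2K/R)^2=\eta^2$. On it the error is $\|H_j\|\le1$. Hence $e_j\le(1+\eta)e_{j-1}+5\eta$, and induction gives $e_j\le e_0+7j\eta\le2$. A union bound over the $J\le K$ rounds finishes the proof.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:fourier}]
\textbf{Step I: a measure with a heavy ball.}
Let $\varphi_\varsigma$ be the density of $V$. Put $\psi=f\sqrt{\varphi_\varsigma}$, let $\hat\psi$ be its unitary Fourier transform, and let $\mu(dz)=|\hat\psi(z)|^2dz$. The total mass of $\mu$ is at most $1$.

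For $\psi_\theta=e^{\ii\ip{\theta}{\cdot}}\sqrt{\varphi_\varsigma}$, the function $|\hat\psi_\theta|^2$ is the density of $\cN(\theta,I_d/(4\varsigma^2))$. Let $\mathcal B$ be the ball of radius $r=\sqrt d/\varsigma\le1$ around $\theta$. Plancherel's identity and Cauchy--Schwarz give $\beta\le\sqrt{\mu(\mathcal B)}+e^{-d/4}$. So $\mu(\mathcal B)\ge\beta^2/2$.

Plancherel's identity also gives
\[
\int e^{\ii\ip hz}\mu(dz)=e^{-\|h\|^2/(8\varsigma^2)}\,\E\big[f(V+h/2)\overline{f(V-h/2)}\big].
\]
For any real matrix $Y$ and vector $a$ we have $e^{-\|Yz-a\|^2/2}=\E_he^{\ii\ip{h}{Yz-a}}$, with $h$ standard Gaussian. Thus two draws yield an unbiased estimate of $\int e^{-\|Yz-a\|^2/2}\mu(dz)$ of modulus at most $1$.

\textbf{Step II: the search.}
Choose a constant $k$ with $d^{-k}\le\beta^2d^{-c}$, and draw a $k\times d$ standard Gaussian matrix $G$. Put $\ell=dr$ and $\mathcal I=r\mathbb Z\cap[-d,d]$. For $a\in\mathcal I^k$, $\zeta\in\mathcal I$ and $1\le l\le d$, estimate
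\[
m_l(a,\zeta)=\int\exp\Big(-\frac{\|Gz-a\|^2+(z_l-\zeta)^2}{2\ell^2}\Big)\mu(dz)
\]
to within $\beta^2/20$. There are $\poly(d)$ such quantities. By Hoeffding's inequality, $\poly(d)$ draws make all the estimates accurate w.h.p. For each $a$, output the vector whose $l$th coordinate maximizes the estimate of $m_l(a,\cdot)$.

\textbf{Step III: correctness.}
W.h.p.\ $\|G\|_{\mathrm{op}}\le2\sqrt d$, and then some $a\in\mathcal I^k$ has $\|G\theta-a\|\le r\sqrt k$. Fix this $a$. If $\zeta$ is the grid point nearest $\theta_l$, the integrand is $1-o(1)$ on $\mathcal B$, so $m_l(a,\zeta)\ge\beta^2/4$.

Suppose instead that $|\zeta-\theta_l|>2d\ell$. Points with $\|z-\theta\|\le d\ell$ contribute at most $e^{-d^2/2}$. Since $\|Gz-a\|^2\ge\frac12\|G(z-\theta)\|^2-kr^2$, the remaining points contribute at most
\[
2\int_{\|z-\theta\|>d\ell}e^{-\|G(z-\theta)\|^2/(4\ell^2)}\mu(dz).
\]
This bound does not depend on $l$ or $\zeta$. Its mean over $G$ is at most $2(1+d^2/2)^{-k/2}=O(\beta^2d^{-c})$. So w.h.p.\ all such $l$ and $\zeta$ have $m_l(a,\zeta)\le\beta^2/10$, and none of them is selected. The output for $a$ is therefore within $2d\ell\sqrt d=2d^3/\varsigma$ of $\theta$.
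\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Since $\omega^{-1}$ is $1$-Lipschitz, we may assume that $\omega$ is the identity. All parameters in Appendix \ref{app:param} are polynomially bounded, and evaluating $\Phi_j$ takes $j$ matrix-vector products. So the sample size and running time are $\poly(d)$.

\textbf{Step I: the hypotheses of Lemma \ref{lem:track}.}
Work on $\cG$, and condition on $\ts$ and the filter $p=\ip{w}{\mon_M}$. Set $\cF_j=\sigma(B_0,\dots,B_j)$ and
\[
H_j=q(x)e^{\ii t_j\ip{\ts}{B_j}},\qquad W_j=w^\top,\qquad P_j=1+\ii\ip{\ts}{\bar v_j}-\tfrac12\ip{\ts}{\bar v_j}^2 .
\]
Then $P_j$ is linear in $u_j$, with a coefficient vector of norm $O(1)$, and $\|u_j\|\le2$.

For (i), note that $H_j=e^{\ii\ip{\ts}{v_j}}H_{j-1}$. The vector $v_j=\tau B_{j-1}+t_j(B_j-B_{j-1})$ is a centered isotropic Gaussian. As $t_{j-1}\ge\kappa$, its variance per coordinate is at most
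\[
\tau^2+\kappa^2\big(t_j^2/t_{j-1}^2-1\big)\le2\tau^2+2\kappa\tau\le4\tau .
\]
So $\Pr[\bar v_j\ne v_j]\le e^{-d/2}$. Also $|P_j-e^{\ii\ip{\ts}{\bar v_j}}|\le(12\sqrt{d\tau})^3/6\le\eta/2$ always. These two facts give (i).

For (ii), suppose first that $e=0$. Then
\[
\E[e^{\ii ty}\mid x]=q(x)e^{\ii t\ip{\ts}{x}}+b_t(x),\qquad b_t(x)=(1-q(x))\int e^{\ii ty}\,\nu(dy\mid x).
\]
The path is independent of $y$ given $x$. So by \eqref{eq:split},
\begin{align*}
\E[W_jZ_j-H_j\mid\cF_j]={}&e^{\ii t_j\ip{\ts}{B_j}}\,\E_\xi\Big[q(B_j+s_j\xi)\big(e^{\ii\kappa\ip{\ts}{\xi}}p(\xi)-1\big)\Big]\\
&+\E_\xi\big[b_{t_j}(B_j+s_j\xi)\,p(\xi)\big].
\end{align*}
For each value of $B_j$, the functions $q(B_j+s_j\,\cdot)$ and $b_{t_j}(B_j+s_j\,\cdot)$ are bounded by $1$ and do not depend on the perturbation. Neither does the law of $B_j$. Now average over the perturbation. By Lemma \ref{lem:filter} and Fubini's theorem, $\mathbf 1_\cG$ times the squared $L^2$ norm of the last display has mean at most $4d^{-A}$. By Markov's inequality and the choice of $A$, w.h.p.\ this norm is at most $\eta/2$ in all $J$ rounds.

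Noise changes $e^{\ii t_jy}$ by at most $(T+1)|e|$. Since $\xi_j$ is independent of $\cF_j$, conditional Cauchy--Schwarz bounds the additional error by $(T+1)\sigma\Ln{p}\le(T+1)\sigma K^2\le\eta/2$. This proves (ii).

\textbf{Step II: removing the gate.}
Put $F_j=\ip{w}{\Phi_j}$. We have $\Ln{H_j}^2=\E q^2$ and $\Ln{H_0-\E H_0}^2=\E q^2-(\alpha^\star)^2$. As $7J\eta=7/T$, Lemma \ref{lem:track} shows that w.h.p., for all $j\ge1$,
\[
\Ln{H_j-F_j}^2\le\E q^2-\alpha^2+21/T\le\Ln{H_j}^2-\alpha^2/2 .
\]
With $f_j=F_je^{-\ii t_j\ip{\ts}{B_j}}$, this reads $2\,\mathrm{Re}\,\E[f_jq(x)]\ge\Ln{f_j}^2+\alpha^2/2$. Hence $\mathrm{Re}\,\E[f_jq(x)]\ge\alpha^2/4$ and $\Ln{f_j}\le2$. Summing over the $N$ checkpoints,
\[
\frac{N^2\alpha^4}{16}\le\Big\|\sum_jf_j\Big\|_{L^2}^2\le4N+N^2\max_{j<j'}\big|\E f_{j'}\overline{f_j}\big| .
\]
Since $N\ge128/\alpha^4$, some pair of checkpoints $j<j'$ satisfies
\[
\big|\E\big[F_{j'}\overline{F_j}\,e^{-\ii\ip{\ts}{V}}\big]\big|\ge\alpha^4/32,\qquad\text{where } V=t_{j'}B_{j'}-t_jB_j .
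\]
Expand $F_{j'}\overline{F_j}=\sum_{a,b}w_a\overline{w_b}\,\Phi_{j',a}\overline{\Phi_{j,b}}$ and use $\sum_{a,b}|w_a||w_b|\le K^3$. One of the functions $f$ in Step 3 of Algorithm \ref{alg:full} then has $|\E f(V)e^{-\ii\ip{\ts}{V}}|\ge\beta$.

The vector $V$ has law $\cN(0,\varsigma^2I_d)$ for a known $\varsigma$. By \eqref{eq:split}, $V=(t_{j'}-t_j)x-\kappa\xi_{j'}+\kappa\xi_j$, so $\Delta/2\le\varsigma\le T+2$. Sampling the path given $V=v$ yields unbiased estimates of $f(v)$. They have modulus at most $1$ because the predictors are trimmed at $R$. By Lemma \ref{lem:fourier}, w.h.p.\ some candidate $\hat\theta$ has $\|\hat\theta-\ts\|\le4d^3/\Delta=\epsilon$.

\textbf{Step III: selecting the clean samples.}
Let $S^\star$ be the clean part of the last batch. Call a candidate $\theta$ \emph{far} if $\|\theta-\ts\|>40r_1/\alpha^2$. The following hold w.h.p.
\begin{enumerate}
\item[(a)] $|S^\star|\ge0.9\alpha n_0$, every $\|x_i\|$ lies in $[\sqrt d/2,2\sqrt d]$, and $|e_i|\le\epsilon$ on $S^\star$. The last claim uses $n_0\sigma^2\le\epsilon^2d^{-c}$.
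\item[(b)] Every bad sample has $|y_i-\ip{\ts}{x_i}|\ge r_0$. Indeed, the bad samples and their indices are independent of $g$. Given them, each residual is Gaussian with standard deviation $\rho\|x_i\|/\sqrt d$, which is at least $\rho/2$ under (a). The failure probability is $O(n_0r_0/\rho)=O(d^{-c})$.
\item[(c)] For every far candidate $\theta$, at most $\alpha^2n_0/10$ samples have $|\ip{\theta-\ts}{x_i}|\le2r_1$. Indeed, the new features are independent of the candidates and of $\ts$, and each satisfies this with probability at most $\alpha^2/20$. Chernoff's bound and a union bound apply because $\alpha^2n_0\ge d^2$.
\end{enumerate}
Each retained candidate covers at least $\alpha n_0/2$ new samples, so at most $2/\alpha$ are retained. Suppose all of them are far. By (a) and (c), together they cover at most $\alpha n_0/5$ clean samples. But $S(\hat\theta,r_1)\supseteq S^\star$ by (a). So $\hat\theta$, which is not far, would have been retained, a contradiction.

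Let $\theta$ be a retained candidate that is not far. Its residuals differ from those of $\ts$ by at most $80\sqrt d\,r_1/\alpha^2\le240r_0/d$. By (a) and (b), $S(\theta,r_0/2)=S^\star$. Finally, $|S^\star|\ge d$, and almost surely any $d$ of the features are linearly independent. So the fit equals $\ts$ when $\sigma=0$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:moe}]
Fix $l$ and condition on the other perturbations. The data then follows Definition \ref{def:model} with $q=q_l$ and $\ts=\ts_l$. Run Algorithm \ref{alg:full} once, with $2c$ in place of $c$. Take a union bound over the at most $d^c$ components of mass at least $\alpha$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:unit}]
In this proof set $T=(8d^{c+3})^2$, $\tau=T^{-12}$, $J=T/\tau$ and $\eta=\tau^{3/2}$, so that $J\eta=T^{-5}$. Put $t_j=j\tau$ and $s_j=(1+t_j^2)^{-1/2}$. Let $m\ge2$ be a large constant, let $L=m+3$, and work on the event \eqref{eq:G}.

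In round $j$, given a sample $(x,y)$, draw an independent $x''\sim\cN(0,I_d)$ and put $x'=s_j(t_jx+x'')$ and $\xi=s_j(x-t_jx'')$. Then $x'$ and $\xi$ are independent standard Gaussians, and $x=s_j(t_jx'+\xi)$. With $\bar x=x'\mathbf 1\{\|x'\|\le2\sqrt d\}$, run ITR on
\[
u_1=\dots=u_j=\mon_2(\bar x),\qquad Z_j=y\,\mon_L(\xi).
\]
By Cauchy--Schwarz, $\Ln{Z_j}\le\poly(d)$. For the analysis, couple all rounds to share the same $x'$, and let $\cF_j=\sigma(x')$. Write $\theta_0=\ts/\|\ts\|$ and $z=\ip{\theta_0}{x'}$.

\textbf{Step I: the signal.}
Let $\varphi$ be the standard normal density. Define $h=c_m(\sqrt{m+1}\,\varphi^{(m)},\varphi^{(m+1)})^\top$, with $c_m>0$ chosen so that $\|h(0)\|=1$. Differentiating $\varphi'(r)=-r\varphi(r)$ repeatedly gives
\[
h'(r)=Y(r)h(r),\qquad Y(r)=\begin{pmatrix}0&\sqrt{m+1}\\-\sqrt{m+1}&-r\end{pmatrix}.
\]
So $\partial_th(tz)=zY(tz)h(tz)$. For $t\ge0$ the symmetric part of $zY(tz)$ is $\mathrm{diag}(0,-tz^2)\preceq0$. In particular $\|h\|\le1$ everywhere.

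Set $H_j=h(t_jz)$ and $P_j=I+\tau\bar z\,Y(t_{j-1}\bar z)$, where $\bar z=\ip{\theta_0}{\bar x}$. Then $P_j$ is linear in $u_j$ with polynomially bounded coefficients, and $\|P_j\|_{\mathrm{op}}^2\le1+O(\tau^2d^2T^2)$. Since $h''$ is bounded, $\Ln{H_j-P_jH_{j-1}}=O(\tau^2+e^{-d/4})$. So condition (i) of Lemma \ref{lem:track} holds.

\textbf{Step II: the filter.}
Let $\iota=1$ for $\mathrm{sign}$ and $\iota=2$ for $\mathrm{ReLU}$. For $\iota\le k\le L$ put $p_k(\xi)=\ip{g_1\otimes\dots\otimes g_k}{\He_k(\xi)}$. The Gaussian smoothing of $\mathrm{sign}$ has first derivative $2\varphi$, and that of $\mathrm{ReLU}$ has second derivative $\varphi$. Hence
\[
\E[y\,p_k(\xi)\mid x']=N_{j,k}\,\varphi^{(k-\iota)}(t_jz)+\E_\xi\big[b\big(s_j(t_jx'+\xi)\big)p_k(\xi)\big].
\]
Here $N_{j,k}$ is $\prod_{l\le k}\ip{g_l}{\theta_0}$ multiplied by $2a$ for $\mathrm{sign}$, and by $as_j\|\ts\|$ for $\mathrm{ReLU}$. On $\cG$ we have $\ip{g_l}{\theta_0}\ge d^{\gamma/2}$ and $\|\ts\|\ge\Lambda_1/\|g_1\|\ge d^{-1/2}$. Therefore
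\[
|N_{j,k}|\ge d^{\gamma k/2-c-1/2}/(2T).
\]
By \eqref{eq:iso}, the term containing $b$ has second moment at most $k!\,d^c$ over $(g_1,\dots,g_L,x')$.

Let the rows of $W_j$ be the coefficient vectors of $c_m\sqrt{m+1}\,p_k/N_{j,k}$ for $k=m+\iota$, and of $c_mp_k/N_{j,k}$ for $k=m+\iota+1$. The numbers $T$, $J$ and $\eta$ do not depend on $m$. So for a large enough constant $m$, Markov's inequality gives (ii) in all rounds w.h.p. As $H_0$ is constant, Lemma \ref{lem:track} with a suitable $K=\poly(d)$ applies with zero initial error. W.h.p.\ the first coordinate $F$ of $W_J\Phi_J$ therefore satisfies $\Ln{F-h_1(Tz)}\le7T^{-5}$.

\textbf{Step III: a heavy frequency.}
We have $\E h_1(Tz)^2=\Theta(1/T)$, so $\E[Fh_1(Tz)]=\Omega(1/T)$. Also $\Ln F\le2$. Write $h_1(r)=\int\hat h(\zeta)e^{-\ii\zeta r}d\zeta$, where $|\hat h(\zeta)|$ is a constant times $|\zeta|^me^{-\zeta^2/2}$. Then
\[
\int|\hat h(\zeta)|\,\big|\E Fe^{-\ii\zeta Tz}\big|\,d\zeta=\Omega(1/T).
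\]
Because $m\ge2$, the ranges $|\zeta|\le T^{-1/2}$ and $|\zeta|\ge T$ contribute $o(1/T)$. Since $F$ is real, some $t\in[\sqrt T,T^2]$ has $|\E Fe^{-\ii tz}|=\Omega(1/T)$. So some coordinate of $\Phi_J/R$ has correlation at least $1/\poly(d)$ with $e^{\ii tz}$.

Apply Lemma \ref{lem:fourier} to every coordinate of $v\mapsto\Phi_J(v/\varsigma)/R$, for every power of two $\varsigma\in[\sqrt T/2,T^2]$. For the one with $\varsigma\le t<2\varsigma$, the list w.h.p.\ contains a point within $4d^3/\sqrt T=d^{-c}/2$ of $(t/\varsigma)\theta_0$. Normalizing that point gives a vector within $d^{-c}$ of $\theta_0$.
\end{proof}

\end{document}
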